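# Max-linear graphical models with several sources: the cost of factorizing the tail limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asenova and Segers showed that the tail limit of a max-linear model on a tree of transitive tournaments factorizes into independent increments exactly when the graph has a unique source. We determine how much of this survives with $s$ sources. If the increments are taken from the true tournament margins, the factorization never overestimates the stable tail dependence function. It underestimates it by a factor of at most $1+(s-1)/(1+\sqrt{2s})$, whatever the dimension and the edge weights. The worst-case factor equals $4/3$ for two sources and is asymptotic to $\frac12\sqrt s$. When every node has at most one child, as in a river network, it is asymptotic to $\frac14\log_2 s$. We also allow other increments on the same graph, subject to the requirement that the function is never underestimated. A factor $1+\frac12\log_2 s$ can then always be achieved, and this is optimal when $s$ is a power of two.

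## 1 Introduction

In a recursive max-linear model (Gissibl and Klüppelberg, 2018), independent heavy-tailed factors spread along the edges of a directed acyclic graph. For such a vector $X=(X_v, v\in V)$ with unit-Fréchet margins, the risk that at least one variable is extreme is measured by the stable tail dependence function (stdf)
$$\ell(x)=\lim_{y\to\infty}y\,\mathbb P\Big(\max_{v\in V} x_vX_v>y\Big),\qquad x\in[0,\infty)^V .$$

Asenova and Segers (2022) study these models on a *tree of transitive tournaments* (ttt), a directed acyclic version of a block graph. Their Proposition 3.1 concerns the limit of $X/X_u$ given that $X_u$ is large. Assuming that shortest paths are the only critical ones, it states that this limit is a product of independent increments along shortest trails if and only if the graph has a unique source.

A unique source is a strong requirement: in a river network, every confluence violates it. Yet the product of independent increments makes sense for any ttt, and it defines a second stdf, $L$, which agrees with $\ell$ on every tournament. On a tree, $L$ is the approximation proposed by Hu, Peng and Segers (2022) and used by them to estimate flood probabilities. We ask whether the factorization theorem can be extended to a statement that $L$ is close to $\ell$.

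We show that $L\le\ell$ and that the ratio $\ell/L$ is bounded in terms of the number of sources $s$ alone. The worst case is asymptotic to $\frac12\sqrt s$, and to $\frac14\log_2s$ if every node has at most one child. We also consider all factorizations on the same graph that bound $\ell$ from above. Their best worst-case ratio is $1+\frac12\log_2s$ when $s$ is a power of two.

The factorized model itself is not new. Products of independent increments describe the extremes of Markov trees (Segers, 2020) and of Markov fields on block graphs (Asenova and Segers, 2021). Extremal graphical models are assembled from clique margins in Engelke and Hitz (2020) and in Mourahib, Engelke and Segers (2026). The latter observe in their Example 3.2 that assembling the margins of a model can create new extreme directions. Hu, Peng and Segers (2022, Section 3.2) raise the question of the approximation error and evaluate it in examples through pairwise coefficients. Related comparisons outside extreme value theory are the correlation gap of Agrawal et al. (2012) and the tree bounds of Padmanabhan and Natarajan (2019).

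To our knowledge, no bound in terms of the number of sources was available. Our main tool is a way of splitting a model into two smaller ones that share out its sources. Under such a split $\ell$ is additive, while $L^2$ is superadditive.

Section 2 defines the model and its factorized version. Section 3 gives the bounds on $\ell/L$ and the examples showing their sharpness. Other increments are considered in Section 4, and open questions in Section 5. The upper bounds are proved in the appendices.

## 2 Notions and definitions

### 2.1 Trees of transitive tournaments

A ttt $\mathcal T=(V,E)$ is a finite connected directed acyclic graph whose maximal biconnected subgraphs, ignoring directions, are complete. These subgraphs are its *tournaments*. Any two nodes are joined by a unique shortest trail (undirected path).

A *source* is a node without parents. A *junction* is a node with parents in two different tournaments, that is, the centre of a v-structure. A ttt has a unique source if and only if it has no junction (Asenova and Segers, 2022, Lemma 2.3).

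A *branch* at $v$ consists of $v$ and one connected component of $\mathcal T-v$. It contains exactly one of the tournaments through $v$.

### 2.2 The max-linear model

A *model* is a ttt with edge weights $c_{ij}>0$ and node masses $d_i\ge0$, positive at the sources. With independent unit-Fréchet factors $Z_v$, it defines
$$X_v=\bigvee_{i\in\mathrm{pa}(v)}c_{iv}X_i\vee d_vZ_v=\bigvee_{i\in V}d_ic^*_{iv}Z_i .$$
Here $c^*_{iv}$ is the largest product of weights along a directed path from $i$ to $v$, with $c^*_{ii}=1$ and $c^*_{iv}=0$ if there is no path. The *column* of $i$ is the vector $d_ic^*_{i\cdot}$, and the *scale* of $v$ is $\sigma_v=\sum_id_ic^*_{iv}$. We put
$$\ell(x)=\sum_{i\in V}d_i\beta_i(x),\qquad \beta_i(x)=\max_{w\in V}c^*_{iw}x_w .\tag{1}$$
The *inflow* at $v$ through a branch $B$ is $\sum_{i\in B\setminus v}d_ic^*_{iv}$. It is positive exactly when $v$ has a parent in $B$.

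The model is *standard* if $d_v>0$ and $\sigma_v=1$ for all $v$. Results are stated for standard models, and the others occur in the proofs. We do not need the criticality assumption of Asenova and Segers. It holds in all our examples, since their skeletons are trees.

### 2.3 Tail limits and gluing

Write $\|ax\|=\max_va_vx_v$. A finite family of vectors $a\in[0,\infty)^W$ defines the function $\varphi(x)=\sum_a\|ax\|$, with scales $\sigma_v=\sum_aa_v$, assumed positive. For instance, the columns define $\ell$. The margin $\varphi_U$ on $U\subset W$ is obtained by restricting the vectors.

The *tail limit* of $\varphi$ at $u$ is the random vector $A^{(u)}$ equal to $a/a_u$ with probability $a_u/\sigma_u$. For $\ell$, this is the weak limit of $X/X_u$ given $X_u>y$ as $y\to\infty$ (Segers, 2020, Example 1).

We identify families that differ only by merging proportional vectors or dropping null ones. By uniqueness of the angular measure, $\varphi$ determines its family. So do the scales and the tail limits at all nodes, because every non-null vector is positive somewhere.

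Let $\varphi$ and $\varphi'$ be defined on node sets with $W\cap W'=\{v\}$, and let both have scale $\sigma$ at $v$. Their *gluing* $\varphi*\varphi'$ is defined by the following vectors:

- those of either family that vanish at $v$, padded with zeros;
- for each pair $a,a'$ with $a_v,a'_v>0$, the vector equal to $a'_va/\sigma$ on $W$ and to $a_va'/\sigma$ on $W'$.

The gluing has margins $\varphi$ and $\varphi'$. Its tail limit at $u\in W$ is that of $\varphi$, continued on $W'$ by $A^{(u)}_v$ times an independent tail limit of $\varphi'$ at $v$.

**Definition 2.1.** The *factorized function* $L$ of a model is obtained by gluing the tournament margins $\ell_\tau$ one at a time, each new tournament meeting the union of the previous ones.

By induction, the tail limits of $L$ are
$$A^{(u)}_v=\prod_{(i,j)}M_{ij},\qquad v\in V,\tag{2}$$
where $(i,j)$ runs over the steps of the shortest trail from $u$ to $v$. Increments in different tournaments are independent. Those in a tournament $\tau$ form the tail limit of $\ell_\tau$ at the node of $\tau$ closest to $u$. This is the product in Proposition 3.1 of Asenova and Segers (2022).

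It follows that $L$ does not depend on the order of gluing. It can also be obtained by gluing, at any node, the factorized functions of the margins on the branches at that node.

If an edge $(i,j)$ of a standard model is a tournament by itself, its margin has the vectors $(1,c_{ij})$ and $(0,1-c_{ij})$. Hence
$$M_{ij}=c_{ij},\qquad \mathbb P(M_{ji}=1/c_{ij})=c_{ij}=1-\mathbb P(M_{ji}=0).\tag{3}$$

## 3 The factorization error and the number of sources

Let $\rho(s)$ be the supremum of $\ell(x)/L(x)$ over all standard models with at most $s$ sources and all $x\ne0$. Neither the number nor the size of the tournaments is restricted.

**Proposition 3.1 (Square-root law).** *Every standard model satisfies $L\le\ell$. For all $s\ge1$,*
$$1+\frac{s-1}{1+2\sqrt{s-1}}\;\le\;\rho(s)\;\le\;1+\frac{s-1}{1+\sqrt{2s}} .\tag{4}$$
*In particular, $\rho(1)=1$ and $\rho(2)=4/3$. Moreover,*
$$\lim_{s\to\infty}\rho(s)/\sqrt s=1/2 .\tag{5}$$

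The lower bound comes from the following construction, which is asymptotically optimal by (5).

**Example 1 (One regional and many local sources).** Let $k=s-1\ge1$. Take sources $0,u_1,\dots,u_k$ and further nodes $v_1,\dots,v_k$. Give the edges $(0,v_j)$ weight $\gamma$ and the edges $(u_j,v_j)$ weight $c$, where $\gamma+c<1$. Put $x_0=m:=\gamma/c$, $x_{u_j}=1$ and $x_{v_j}=0$. The sources are independent, so $\ell(x)=m+k$.

By (2) and (3), $A^{(0)}_{u_j}\in\{0,m\}$. The vectors of $L$ that are positive at node $0$ therefore contribute $m$ in total. Every other vector is positive at no more than one $u_j$. These vectors contribute $\sum_j\mathbb P(A^{(u_j)}_0=0)=k(1-\gamma)$. Thus
$$L(x)=m+k(1-\gamma).$$
Fix $m=\sqrt k$ and let $\gamma+c\uparrow1$. Then $1-\gamma\to1/(1+m)$, and $\ell(x)/L(x)$ tends to the left-hand side of (4).

Near this limit, $L$ assigns an extremal coefficient below $2\sqrt k$ to the $k$ independent variables $X_{u_j}$. Note also that $c<1/\sqrt k$. The error thus grows even though every v-structure can be removed by deleting an edge of vanishing weight. ◇

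The example relies on a node with many children. River networks are commonly modelled by graphs in which every node has at most one child (Tran, Buck and Klüppelberg, 2021). Let $\rho_{\rm riv}(s)$ be the supremum defining $\rho(s)$, restricted to such graphs.

**Proposition 3.2 (River networks).** *For all $s\ge1$ and all real $z\ge3$,*
$$1+\tfrac14\lfloor\log_2s\rfloor\;\le\;\rho_{\rm riv}(s)\;\le\;\frac{(1+z)(z+\log_2s)}{4z}.$$
*In particular, $\rho_{\rm riv}(s)\le1+\frac13\log_2s$, and $\rho_{\rm riv}(s)/\log_2s\to1/4$ as $s\to\infty$.*

The last two statements follow by taking $z=3$ and $z=\sqrt{\log_2s}$. On these graphs $L$ is described by percolation, and the proof is in the spirit of Lyons (1992).

**Example 2 (Repeated confluences).** Take the complete binary tree of depth $h$, directed towards its root, with all weights equal to $c<1/2$. It has $2^h$ sources. Let $x$ equal $c^h$ at the sources and zero elsewhere, so that $\ell(x)=(2c)^h$.

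Every vector of $L$ is positive at the root. Declare each edge open with probability $c$, independently. By (3), $L(x)$ is the probability $P_h$ that an open path joins a source to the root. We have $P_0=1$ and $P_{j+1}=2cP_j-c^2P_j^2$.

At $c=1/2$ this gives $1/P_{j+1}\ge1/P_j+1/4$, as in Kolmogorov's classical estimate for critical branching processes. Letting $c\uparrow1/2$ yields $\rho_{\rm riv}(2^h)\ge1+h/4$. ◇

## 4 Factorizations with other increments

Since $L$ understates the risk, one may prefer to give up the true tournament margins in exchange for a conservative approximation.

Let $\varphi$ be any stdf on $V$, with angular measure $H$, not necessarily discrete. Its tail limit at $u$ is the law of $a/a_u$ under $a_uH(\mathrm da)$. We say that $\varphi$ *factorizes over* $\mathcal T$ if all its tail limits have the form (2), with increments that are independent between tournaments but otherwise arbitrary.

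**Proposition 4.1 (Conservative factorization).** *For every standard model with $s$ sources, there is a stdf $\varphi$ that factorizes over the same ttt and satisfies*
$$\ell\le\varphi\le\big(1+\tfrac12\log_2s\big)\,\ell .$$
*If $s$ is a power of two, the statement is false with any smaller factor.*

The construction keeps only the largest inflow at each junction. Its analysis borrows the idea of heavy-path decompositions (Sleator and Tarjan, 1983). The next example proves optimality.

**Example 3 (A lower bound for all increments).** In the model of Example 2, let $\varphi\ge\ell$ factorize over the tree. The two parents $u,u'$ of a node $v$ are independent under $\ell$. They are then independent under $\varphi$ too, since independence gives the largest bivariate stdf. So $a_ua_{u'}=0$ for $H$-almost every $a$, and $M_{vu}M_{vu'}=0$ almost surely.

These two increments are independent, so one of them, say $M_{vu}$, vanishes almost surely. Then $a_ua_v=0$ almost everywhere, and we call the edge $(u,v)$ cut. Choose one cut edge at every junction. By (2), almost every $a$ has connected support, so its support does not cross a cut edge.

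Let $x$ equal $1$ at the root, $c^j$ at the initial node of a cut edge if that node has depth $j$, and zero elsewhere. These nodes are pairwise separated by cut edges. Hence
$$\varphi(x)=\sum_vx_v=1+\tfrac12\sum_{j=1}^h(2c)^j .$$
In (1), the maximum $\beta_i(x)$ is attained at the root for every $i$, so $\ell(x)=1$. As $c\uparrow1/2$, the ratio tends to $1+h/2$. ◇

## 5 Discussion

The unique-source theorem of Asenova and Segers is the case $s=1$ of an inequality valid for every ttt. The number of sources controls the error in the stdf regardless of the dimension. No bound uniform in $s$ exists, even for river networks.

Two questions remain open. First, we have not determined $\rho(s)$ for fixed $s\ge3$. The lower bound in (4) is exact for $s\le2$ and asymptotically, and it may be exact throughout. Second, Proposition 4.1 concerns approximations from above on the given graph. We prove no lower bound for arbitrary increments when errors in both directions, or other graphs, are allowed.

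## Appendix A. Splitting a model at a junction

Models in this appendix need not be standard.

We repeatedly use the following description of margins. Let $W$ be a union of branches at $v$. The column of a node outside $W$, restricted to $W$, is a multiple of $c^*_{v\cdot}$. So $\ell_W$ is the function of the model on $W$ in which $d_v$ is increased to keep $\sigma_v$ unchanged.

The first lemma is the sufficiency part of Proposition 3.1 of Asenova and Segers (2022). We include a proof because our models are slightly more general.

**Lemma A.1.** *If the model has a unique source, then $L=\ell$.*

*Proof.* Start gluing from a tournament containing the source. As there is no junction, each new tournament $\tau$ is attached to the previous union $W$ at its own source $v$, and $W\cup\tau$ contains all its ancestors. The columns of nodes in $W$ are multiples of $c^*_{v\cdot}$ on $\tau$. The columns of nodes in $\tau\setminus v$ vanish on $W$. Hence $\ell_W*\ell_\tau=\ell_{W\cup\tau}$. ∎

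**Lemma A.2.** *Suppose no proper descendant of $v$ is a junction. Let $B$ be a branch at $v$, and consider the model on $B$ with a variable mass $\delta$ at $v$. Its factorized family consists of $\delta c^*_{v\cdot}$ and a family $\mathcal A_B$ that does not depend on $\delta$.*

*Proof.* Let $\tau$ be the tournament of $B$ through $v$. For $w\in\tau\setminus v$, let $B_w$ consist of $w$ and its branches not containing $\tau$. We start from the margin on $\tau$ and glue, at each $w$, the factorized function of the margin on $B_w$.

If $w$ is a parent of $v$, the margin on $B_w$ does not involve $\delta$.

If $w$ is a child of $v$, then neither $w$ nor any of its descendants is a junction, so $w$ is the unique source of $B_w$. By Lemma A.1, gluing at $w$ extends each vector $a$ by $a_wc^*_{w\cdot}$ and adds the columns of $B_w\setminus w$. This operation does not involve $\delta$ either.

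In the margin on $\tau$, only the column of $v$ involves $\delta$. It vanishes at the parents of $v$, so the gluing turns it into $\delta c^*_{v\cdot}$. ∎

Now let $s\ge2$. Choose a junction $v$ with no junction among its proper descendants, and a branch $V_1$ at $v$ with positive inflow. Let $V_2$ be the union of the other branches at $v$. The *split* produces two models, called its *sides*:

- side 1 is the model on $V_1$ with $d_v$ replaced by $0$;
- side 2 is the model on $V_2$ with unchanged masses.

Given $x$, both sides are evaluated at the restriction of $x$ with $x_v$ replaced by $\beta:=\beta_v(x)$.

Define the *level* $t(x)=\max_w\sigma_wx_w$, and note that $t(x)\le L(x)$. We write $\ell,L,t$ for the values at $x$. We write $\ell_j,L_j,t_j$ for the values in side $j$, and $s_j$ for its number of sources.

Multiplying all masses by a constant and dividing $x$ by it changes none of these numbers. When studying one split, we may therefore assume $\sigma_v=1$. The scales $p_1,p_2$ of $v$ in the two sides are then positive and add up to one.

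**Lemma A.3.** *Every model satisfies $L\le\ell$. For a split, the following statements hold, also with the two sides exchanged.*

1. *We have $s=s_1+s_2$ and $\ell=\ell_1+\ell_2$.*
2. *We have $p_j\beta\le t_j\le t$ for $j=1,2$, and $t\le\max(t_1+p_2\beta,\,t_2+p_1\beta)$.*
3. *We have $L\ge L_1+L_2-D$ for some $D$ with $0\le D\le\min\{p_2(L_1-p_1\beta),\,p_1(L_2-p_2\beta)\}$.*
4. *Put $e=L_1-p_1\beta$. Let $\hat L_2$ be the value of the factorized function of side 2 when its $v$-coordinate is raised to $L_1/p_1$. Then $L\ge p_1\beta+p_1e+p_2L_2+p_1\hat L_2$.*

*Proof.* Every vector of $\ell$ satisfies $a_j\ge c_{ij}a_i$ on each edge. So does every vector of $L$, because the tournament margins are the same. Hence $a_w\ge c^*_{vw}a_v$, and replacing $x_v$ by $\beta$ changes none of $\ell,L,t$. We make this replacement.

The node $v$ has a parent in each side, and each $\beta_i$ is the same in the side containing $i$ as in the whole model. This gives statement 1. The scale of $w\in V_2$ in the whole model exceeds its scale in side 2 by $p_1c^*_{vw}$, and symmetrically for $V_1$. This gives statement 2.

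Let $B_1=V_1,B_2,\dots,B_k$ be the branches at $v$, with inflows $\pi_1=p_1,\pi_2,\dots,\pi_k$. Using Lemma A.2, put
$$r_j=\sum_{a\in\mathcal A_{B_j},\,a_v=0}\|ax\|,\qquad G_j(z)=\sum_{a\in\mathcal A_{B_j}}a_v\,\mathbf 1\Big\{\max_{w\ne v}a_wx_w>a_vz\Big\}.$$
The function $G_j$ is non-increasing and at most $\pi_j$.

Consider the model on $\bigcup_{j\in J}B_j$ in which $v$ has a positive scale $\sigma\ge\sum_{j\in J}\pi_j$. Its factorized tail limit at $v$ is independent between branches. When $x_v=y\ge\beta$, its factorized function therefore equals
$$\sum_{j\in J}r_j+\sigma y+\int_y^\infty H_{J,\sigma}(z)\,\mathrm dz,\qquad H_{J,\sigma}=\sigma\Big[1-\prod_{j\in J}\Big(1-\frac{G_j}\sigma\Big)\Big].\tag{6}$$
Expanding the product gives $H_{J,\sigma}=\sum_{j\in J}G_j\prod_{i\in J,\,i<j}(1-G_i/\sigma)$. So $H_{J,\sigma}$ is non-decreasing in $\sigma$.

Take $J=\{2,\dots,k\}$. The integrands for the two sides are $H_1=G_1$ and $H_2=H_{J,p_2}$. Both are non-increasing, and $0\le H_j\le p_j$. The integrand for the whole model is
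$$G_1+(1-G_1)H_{J,1}\ge H_1+H_2-H_1H_2 .\tag{7}$$
Thus statement 3 holds with $D=\int_\beta^\infty H_1H_2$, since $\int_\beta^\infty H_j\le L_j-p_j\beta$.

As $H_2$ is non-increasing, $H_1\le p_1$ and $\int_\beta^\infty H_1\le e$, we also have
$$D\le p_1\int_\beta^{\beta+e/p_1}H_2=p_2e-p_1(\hat L_2-L_2),$$
where the equality comes from (6). This gives statement 4. The argument after (7) is symmetric in the two sides.

Finally, we prove $L\le\ell$ by induction on $s$, starting from Lemma A.1. The left-hand side of (7) is at most $G_1+H_{J,1}$. So $L\le L_1+L'-p_1\beta$, where $L'$ is the factorized value of the margin on $V_2$. By induction, $L_1\le\ell_1$ and $L'\le\ell_{V_2}(x)=\ell_2+p_1\beta$. Hence $L\le\ell$. ∎

## Appendix B. Proofs and additional results for Section 3

### B.1 Proof of the upper bound in (4)

Let $s\ge2$. Split the model repeatedly until every part has a unique source. This produces a binary *splitting tree* with $s$ leaves and $s-1$ splits, which we choose independently of $x$. At the leaves, $\ell$ and $L$ take common values $m_1,\dots,m_s$, and $\ell=\sum_im_i$.

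Put $h(a,b)=ab/(a+b)$, with $h(0,0)=0$, and $g(a,b)=a+b-h(a,b)$. The function $g$ is non-decreasing in both arguments, and $g^2=a^2+b^2+h^2$.

In Lemma A.3 we have $D\le\min(p_2L_1,p_1L_2)\le h(L_1,L_2)$. Hence
$$L\ge g(L_1,L_2),\qquad L^2\ge L_1^2+L_2^2+\tfrac14\min(L_1,L_2)^2 .\tag{8}$$

Apply $g$ recursively from the leaves to the root. This yields a value $\bar g\le L$. Let $h_1,\dots,h_{s-1}$ be the values of $h$ met on the way. Then $\bar g=\ell-\sum_jh_j$, and the Cauchy–Schwarz inequality gives
$$\bar g^{\,2}=\sum_im_i^2+\sum_jh_j^2\ge\frac{\ell^2}s+\frac{(\ell-\bar g)^2}{s-1}.$$
Solving this quadratic inequality yields $\ell/\bar g\le1+(s-1)/(1+\sqrt{2s})$. The right-hand side increases with $s$, so the upper bound in (4) follows. Dropping the last term of the display also shows that every model satisfies
$$\ell\le\sqrt s\,L .\tag{9}$$
∎

### B.2 Auxiliary results for (5)

In Example 1, $L$ is the sum of the level $m$ and a remainder close to $k/m$. This suggests tracking the product of the two. For $L\ge t\ge0$, put
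$$\Psi(L,t)=\max_{N\ge t}N(L-N)=\begin{cases}L^2/4,&t\le L/2,\\ t(L-t),&t\ge L/2.\end{cases}$$
This function is non-decreasing in $L$ and non-increasing in $t$.

For $S,C\ge0$, a model with a vector $x$ has *property* $\mathrm P(S,C)$ if
$$\Psi\big(L(x')+C,\,t(x')\big)\ge S\qquad\text{for all }x'\ge x .$$
For $S>0$, the inequality says that $L(x')+C\ge N+S/N$ for some positive $N\ge t(x')$. The best choice is $N=\max(t(x'),\sqrt S)$.

Property $\mathrm P(S,2\sqrt S)$ always holds, as is seen by taking $N=t(x')+\sqrt S$. Note also that increasing $x$ increases the vectors at which both sides of a split are evaluated.

**Lemma B.1.** *If the sides of a split have properties $\mathrm P(S_1,C_1)$ and $\mathrm P(S_2,C_2)$, then the whole model has property $\mathrm P(S_1+S_2,C_1+C_2)$.*

*Proof.* Fix $x'\ge x$. We use only the inequalities $t_j\le L_j$ and statements 2 and 3 of Lemma A.3. These remain true when $C_j$ is added to $L_j$ and $C_1+C_2$ to $L$. It therefore suffices to deduce from them that
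$$\Psi(L,t)\ge\Psi(L_1,t_1)+\Psi(L_2,t_2).$$

By symmetry, assume $t\le t_2+p_1\beta$. The claim only becomes stronger if we lower $L$ to $L_1+L_2-D$, lower $t_1$ to $p_1\beta$, replace $t_2$ by $\max(t_2,L_2/2)$, and raise $t$ to $t_1+t_2$. Put
$$\lambda=L_2-t_2\le t_2,\qquad \delta=L_1-t_1-D\ge p_1(L_1-t_1),\qquad \omega=p_1t\ge t_1 .$$
Then $L=t+\lambda+\delta$.

If $t\le L/2$, the claim follows from $L^2\ge L_1^2+L_2^2$, obtained as in (8). So let $t>L/2$. We must show that
$$t\delta+t_1\lambda\ge\Psi(L_1,t_1).$$
Since $t\delta\ge\omega(L_1-t_1)$, this holds if $t_1\ge L_1/2$.

Otherwise, rescale so that $L_1=1$ and $t_1<1/2$, and suppose that $t\delta+t_1\lambda<1/4$. As $t>L/2\ge1/2$, we get
$$\delta<\tfrac12,\qquad \omega(1-t_1)+t_1\lambda<\tfrac14,\qquad\omega<\tfrac12 .$$
Moreover, the bound $D\le p_1(L_2-p_2\beta)$ can be rewritten as
$$1\le\delta+\omega+p_1\lambda .\tag{10}$$

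If $\lambda\ge\omega$, then $\omega<1/4$. Since $p_1\lambda\le\omega$, this contradicts (10).

If $\lambda<\omega$, then $t_1\le\omega$ gives $\omega(1-\omega)+\omega\lambda<1/4$. Hence $p_1\lambda=\omega\lambda/t<2(\frac12-\omega)^2$. The right-hand side of (10) is then smaller than $1-\omega+2\omega^2\le1$, again a contradiction. ∎

The next lemma shows that a small side increases $S$ without increasing $C$.

**Lemma B.2.** *Let $0<\eta\le1/10$ and $K=8/\eta^2$. Suppose one side of a split has property $\mathrm P(S,C)$ and the other has factorized value $z$, where $0<Kz\le\min(C,\sqrt S)$. Then the whole model has property $\mathrm P(S',C)$ with $S'=S+(1-3\eta)z^2$.*

*Proof.* By symmetry, let side 2 have property $\mathrm P(S,C)$. Evaluate everything at some $x'\ge x$, so that $L_1\ge z$. Write $p=p_1$, $q=p_2$, $e=L_1-p\beta$ and $n=\max(t_2,\sqrt S)\ge Kz$. We need $N\ge t$ with $L+C\ge N+S'/N$.

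If $S/n\le C/4$, take $N=\max(t,\sqrt{S'})\ge n$. Since $S'\le2S$, we have $N+S'/N\le t+2S'/N\le L+C$. We may thus assume
$$S/n>C/4\ge2z/\eta^2 .\tag{11}$$

Put $y=qL_1/p$ and $y'=\max(y,n)$. After the increase in statement 4 of Lemma A.3, side 2 has level $\max(t_2,y)$. Applying $\mathrm P(S,C)$ before and after this increase gives
$$L+C\ge p\beta+pe+q(n+S/n)+p(y'+S/y').\tag{12}$$

*Case 1: $p\le\eta$, $p\beta\le\eta z$ and $y\le(1+\eta)n$.* Then
$$p=\frac{L_1}{L_1+y}\ge\frac z{(1+2\eta)n},\qquad \beta\le\eta(1+2\eta)n,\qquad L_1=\frac{py}q\le\frac{\eta(1+\eta)}{1-\eta}\,n .$$
So $t_1+q\beta\le L_1+\beta\le n$, and Lemma A.3 gives $t\le N:=n+p\beta$. As $e\ge(1-\eta)z$, we have $pe\ge(1-3\eta)z^2/n$. Since $y'+S/y'\ge n+S/n$, inequality (12) yields
$$L+C\ge N+S'/n\ge N+S'/N .$$

*Case 2: one of the three conditions fails.* Take $N=p\beta+pe+qn+py'$. Then $N\ge t_2+p\beta$. From $n\ge q\beta$ and $py'\ge qL_1$, we also get $N\ge\beta+e\ge t_1+q\beta$. Hence $N\ge t$.

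Expanding $N(q/n+p/y')$ turns (12) into
$$L+C\ge N+\frac{S+S\Delta/n}N,\qquad \Delta=pq\,\frac{(y'-n)^2}{y'}+(p\beta+pe)\Big(q+\frac{pn}{y'}\Big).$$
By (11), it suffices to show that $\Delta\ge\eta^2z/2$. Note that $p\beta+pe\ge pL_1$. There are four possibilities.

- If $p>\eta$ and $y\le n$, then $\Delta\ge pL_1\ge\eta z$.
- If $p>\eta$ and $y>n$, then $\Delta\ge pqL_1=p^2y\ge\eta^2z$.
- If $p\le\eta$ and $p\beta>\eta z$, then $\Delta\ge q\eta z$.
- If $p\le\eta$ and $y>(1+\eta)n$, then $\Delta\ge pqy\,\eta^2/(1+\eta)^2=q^2L_1\eta^2/(1+\eta)^2$.

As $\eta\le1/10$, each of these bounds is at least $\eta^2z/2$. ∎

### B.3 Proof of (5)

By Example 1, only the upper limit needs proof. Fix $\eta$ and $K$ as in Lemma B.2, and scale $x$ so that $L=1$.

At each split of the splitting tree, call the side with the smaller factorized value *minor*, breaking ties arbitrarily. Denote that value by $z$. By (8), the sum of $z^2$ over all splits is at most $4$.

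Put $\varepsilon_0=1$ and $\varepsilon_{j+1}=\eta\varepsilon_j^2/(10K)$, and let $J=\lceil4/\eta\rceil$. The intervals $(\varepsilon_{j+1},\varepsilon_j]$ with $0\le j<J$ are disjoint. For one of them, say $(\varepsilon',\varepsilon]$, the splits with $z\in(\varepsilon',\varepsilon]$ satisfy $\sum z^2\le\eta$. Call these splits *medium*. Call a split *large* if $z>\varepsilon$ and *small* if $z\le\varepsilon'$.

Explore the splitting tree from its root. Enter both sides of a large split, and abandon the minor side of every other split. There are at most $4/\varepsilon^2$ large splits, so we reach at most $5/\varepsilon^2$ leaves. Each of them has property $\mathrm P((K\varepsilon')^2,2K\varepsilon')$.

Now return to the root through the explored splits.

- At a large split, apply Lemma B.1.
- At a medium split, or if $z=0$, apply Lemma B.1 with $\mathrm P(0,0)$ for the minor side.
- At any other small split, apply Lemma B.2. Its hypothesis holds because $S$ and $C$ never decrease.

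The whole model then has property $\mathrm P(S,C)$ with
$$C\le10K\varepsilon'/\varepsilon^2=\eta,\qquad S\ge(1-3\eta)\sum_{\text{small, explored}}z^2 .$$
Since $S\le\Psi(1+C,t)\le(1+\eta)^2/4$, the abandoned sides satisfy
$$\sum_{\text{abandoned}}z^2\le Q_\eta:=\frac{(1+\eta)^2}{4(1-3\eta)}+\eta .$$

The value $\ell$ is the sum of its values on the reached leaves and the abandoned sides. By (8), each leaf contributes at most $1$. By (9), an abandoned side with $s'$ sources contributes at most $z\sqrt{s'}$. These sides have at most $s$ sources in total, so the Cauchy–Schwarz inequality gives
$$\rho(s)\le5/\varepsilon_J^2+\sqrt{Q_\eta s}.$$
The first term depends only on $\eta$. Letting $s\to\infty$ and then $\eta\to0$ proves (5), and completes the proof of Proposition 3.1. ∎

### B.4 Proof of Proposition 3.2

The lower bound is Example 2. For the upper bound we use that, if $n_1,n_2\ge1$ and the weights $w_1,w_2\ge0$ add up to one, then
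$$\log_2(n_1+n_2)\ge w_1\log_2n_1+w_2\log_2n_2+4w_1w_2 .\tag{13}$$
This combines Gibbs' inequality with the standard lower bound $4w_1w_2$ on the binary entropy.

The graph is a tree directed towards a single node $o$. Put $\mu_v=c^*_{vo}$ and $U_y=\{v:x_v>y\mu_v\}$. Let $U'_y$ consist of the nodes of $U_y$ with no proper descendant in $U_y$. Their ancestor sets are disjoint, so $|U'_y|\le s$.

Declare each edge $(i,j)$ open with probability $c_{ij}$, independently. All vectors of $\ell$ and $L$ are positive at $o$. By (1) and (3),
$$\ell(x)=\int_0^\infty\sum_{v\in U'_y}\mu_v\,\mathrm dy,\qquad L(x)=\int_0^\infty\mathbb P(\text{an open path joins }U'_y\text{ to }o)\,\mathrm dy .$$
It suffices to compare the integrands. Fix $y$, and put
$$\kappa=1+1/z,\qquad R(n)=(1+z+\kappa\log_2n)/4\ge1 .$$
Then $R(s)$ is the claimed bound.

Let $w$ be a node with $n\ge1$ nodes of $U'_y$ among its ancestors, itself included. Let $m\le1$ be the sum of $c^*_{vw}$ over these nodes $v$. We show by induction along the tree that one of them has an open path to $w$ with probability at least $m/R(n)$. Taking $w=o$ then finishes the proof.

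The claim is clear for $w\in U'_y$. Otherwise the event is a union of independent events, one for each relevant parent $u$. Passing from $u$ to $w$ multiplies both the probability and $m$ by $c_{uw}$. It is therefore enough to consider two independent events with probabilities at least $m_j/R_j$, where $R_j=R(n_j)$ and $m=m_1+m_2\le1$.

Put $w_j=m_j/m$, $\omega=w_1w_2$, $\bar R=w_1R_1+w_2R_2$ and $\tilde R=w_1R_2+w_2R_1$. The union has probability at least $m(\tilde R-\omega)/(R_1R_2)$. By (13), $R(n_1+n_2)\ge\bar R+\kappa\omega$. Direct expansion gives
$$(\tilde R-\omega)(\bar R+\kappa\omega)-R_1R_2=\omega\Big[\Big(R_2-R_1+\frac{w_1-w_2}2\Big)^2+(\kappa-1)(\tilde R-\omega)-\frac14\Big].$$
This is non-negative because $\tilde R-\omega\ge z/4$. So the union has probability at least $m/R(n_1+n_2)$. ∎

## Appendix C. Proof of Proposition 4.1

Optimality was shown in Example 3. It remains to construct $\varphi$.

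Let $\pi_{v,\tau}$ be the inflow at $v$ through the branch containing the tournament $\tau$. For each non-source $v$, choose a *main* tournament with the largest inflow, and denote that inflow by $\pi_v$. Sources have no main tournament, and we set $\pi_v=0$ for them.

*Step 1: the tournament margins.* The margin $\ell_\tau$ has one vector $b^j=(1-\pi_{j,\tau})c^*_{j\cdot}$ for each $j\in\tau$. Visit the nodes of $\tau$ in order, parents before children. Whenever $\tau$ is not the main tournament of the current node $v$, set $b^v_v=1$ and set $b^j_v=0$ for $j\ne v$. This preserves the unit scales.

It also does not decrease the function. To see this, put $p=\pi_{v,\tau}$ and $q=1-p$, and let
$$\beta'=\max_{w\in\tau\setminus v}c^*_{vw}x_w,\qquad R_j=\max_{w\in\tau\setminus v}b^j_wx_w .$$
The coordinates after $v$ have not yet been changed, so $R_j\ge b^j_v\beta'$ before the operation. The value before the operation is thus at most
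$$\sum_{j\ne v}R_j+p(x_v-\beta')_++q\max(x_v,\beta')\;\le\;\sum_{j\ne v}R_j+\max(x_v,q\beta').$$
The right-hand side is the value after the operation. The resulting function $\varphi_\tau$ therefore satisfies $\varphi_\tau\ge\ell_\tau$.

*Step 2: gluing.* Let $\varphi$ be the gluing of the functions $\varphi_\tau$. It factorizes over $\mathcal T$. We claim that every partial union $W$ has the following properties.

- The family has one vector $a^i$ for each $i\in W$, and $a^i_w\le a^i_ic^*_{iw}$.
- We have $a^i_i=1-\pi_i$ if $W$ contains the main tournament of $i$, and $a^i_i=1$ otherwise.
- The glued function $\varphi_W$ satisfies $\varphi_W\ge\ell_W$.

These hold for a single tournament. When two sets are glued at $v$, one of them, say $W'$, contains no main tournament of $v$. Its only vector that is positive at $v$ is then the vector of $v$ itself, say $a'$, and $a'_v=1$. Gluing extends each vector $a$ of the other set $W$ by $a_va'$ and keeps the remaining vectors of $W'$. This preserves the first two properties.

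For the third, let $\hat x$ be $x$ with $x_v$ raised to $y=\|a'x\|$. Then
$$(\varphi_W*\varphi_{W'})(x)=\varphi_W(\hat x)+\varphi_{W'}(\hat x)-y\ge\ell_W(\hat x)+\ell_{W'}(\hat x)-y\ge\ell_{W\cup W'}(\hat x)\ge\ell_{W\cup W'}(x).$$
The second inequality holds column by column, because the maxima over $W$ and $W'$ both include the term at $v$.

We conclude that
$$\ell(x)\le\varphi(x)\le\sum_i(1-\pi_i)\beta_i(x)=\ell(x)+\Omega,\qquad \Omega=\sum_i\lambda_i\beta_i(x),$$
where $\lambda_i$ is the total inflow at $i$ through its non-main tournaments.

*Step 3: the excess.* We show that $\Omega\le\frac12\ell\log_2s$ for every model, standard or not, by induction on $s$. If $s=1$, there is no junction and $\Omega=0$.

Otherwise, split as in Appendix A, taking for $V_1$ a non-main branch with positive inflow. Then $p_1\le p_2$. The inflows at the other junctions are unchanged, since none of them descends from $v$. Hence $\Omega=\Omega_1+\Omega_2+p_1\beta$, where $\Omega_j$ refers to side $j$.

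We may assume $\ell>0$ and put $w_j=\ell_j/\ell$. Since $\ell_j\ge p_j\beta$,
$$p_1\beta\le\min(\ell_1,\ell_2)\le2w_1w_2\,\ell .$$
The induction hypothesis and (13) now give $\Omega\le\frac12\ell\log_2s$. ∎
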